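\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mech}{\textsc{nested-pricing}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Circ}{\operatorname{circ}}

\title{Truthful Bandwidth Sharing with Concave Valuations:\\
The Value of Counterfactual Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online sharing of a router among $n$ buyers who have private
concave valuations for their total traffic, and whose demand depends on the
service they have already received. Shnayder, Parkes, Kawadia and Hoon handled
linear valuations without counterfactual information about demand, and asked
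about multi-dimensional valuations. We show that the answer turns on this
information. Suppose that buyers are strategic only about their valuations, and
that demand is \emph{satiable}: an extra byte of past service lowers current
demand by between zero and one byte. If the router sees what each buyer would
currently demand at every level of past service, there is a universally truthful
mechanism, with payments at departure and no rebates, that is $500$-competitive
for welfare. If the router sees only realized demand, the best ratio of a
mechanism that is truthful in expectation for every satiable demand is exactly
$n$, and is attained by ignoring the bids. The first result also gives a
truthful constant-competitive mechanism for fractional online matching with
private concave returns and public weights.
\end{abstract}

\tableofcontents

\section{Introduction}

A phone or hotspot that relays traffic for nearby devices must decide, from
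moment to moment, whose data to send. An auction can direct the bandwidth to the
users who value it most. The difficulty is that demand reacts to service: data
that is held back now may or may not be presented again later. The router
therefore does not know what would have happened under other bids, and standard
payment rules need this knowledge. Shnayder, Parkes, Kawadia and
Hoon~\cite{SPKH} showed how to do without it when each buyer has a fixed value
per byte. For a class of demands that they call \emph{natural}, strict priority
by bid is monotone, and the resampling method of Babaioff, Kleinberg and
Slivkins~\cite{BKS10} supplies truthful payments.

A fixed value per byte is a strong restriction. The first megabytes of a session
may carry mail and maps, and the later ones a background download. The
conclusion of~\cite{SPKH} poses the problem of extending dynamic prioritization
to multi-dimensional valuations. Resampling still provides
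payments~\cite{BKS13}, but only for a cyclically monotone scheduler. A scheduler
that ignores the bids has this property, so the question is how much welfare
such schedulers can achieve.

We answer this question for concave valuations of total traffic, in a model with
divisible bandwidth and payments at departure. We consider natural demands that
are also \emph{satiable}, meaning that past service never raises current demand.
Constant, time-varying and buffered demands are satiable. Without a restriction
of this kind, no online scheduler beats the ratio $n$ for $n$ buyers even when
incentives are ignored (Example~1). The answer depends on what the router
observes.

An \emph{informed} router sees each buyer's current demand as a function of her
past consumption, and knows nothing about the future. For such a router we give
a universally truthful mechanism that obtains at least $1/500$ of the offline
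optimum in expectation (Theorems~\ref{thm:truth} and~\ref{thm:welfare}). It needs
an upper bound on $n$, but no prior and no bound on values, and it allows
transmission rates that vary across buyers and over time. We have not tried to
find the best constant.

A \emph{blind} router, as in~\cite{SPKH}, sees only the demand that is actually
presented. We prove that a blind mechanism that is truthful in expectation for
every satiable demand cannot guarantee more than $1/n$ of the optimum, which is
what an equal split achieves (Theorem~\ref{thm:blind}). The loss already occurs
when all buyers have the same constant demand until a common, unknown time. With
linear values, by contrast, the blind mechanism of~\cite{SPKH} comes arbitrarily
close to half of the optimum on satiable demands. Thus for concave valuations
counterfactual information is needed to \emph{allocate} well, and no payment
scheme can replace it.

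The mechanism rests on a recursion. We would like to set prices for a random
group of buyers from the unmet demand of other groups. But their unmet demand
depends on how they have been served, which calls for another mechanism. We run
that mechanism with smaller groups and less capacity, and continue in the same
way. Each layer turns very inaccurate prices from the next layer into useful
ones, and the errors contract, so the depth of the recursion does not enter the
guarantee.

The impossibility proof has two steps. We first show that, for a blind router,
the envelope identities implied by truthfulness extend from satiable demands to
the demand of an impatient buyer, for whom truthfulness was never required.
These identities imply that extra service won by a high bid must be followed by
a permanent stop. A buyer can be stopped only once, so the router cannot respond
to her bid at many different scales of traffic.

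Throughout, demand is observed by the router and only valuations are reported.
We do not treat fake traffic or deviations by the seller.

\subsection{Related work}

Auctioning congested bandwidth goes back to MacKie-Mason and Varian~\cite{MV}.
We take the model of service-dependent demand, and the idea of isolating a buyer
from those of lower priority, from~\cite{SPKH}.

When demand does not depend on service, our model contains online matching with
concave returns. Devanur and Jain~\cite{DJ} obtain a $1-1/e$ fraction of the
optimum for that problem when the concave functions are known; see~\cite{KMPS}
for a recent treatment. To our knowledge, no truthful constant-competitive
mechanism was known even for this special case.

Babaioff, Blumrosen and Roth~\cite{BBR} study online supply with immediate
payments, and Goel, Mirrokni and Paes Leme~\cite{GMP} study it with budgets.
Feldman et al.~\cite{FFLMR} obtain the ratio $e/(e-1)$ with deferred payments for
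matching with public edges. In that result each buyer has one private number.
With two private numbers per unit-demand buyer, Devanur, Sivan and
Syrgkanis~\cite{DSS} rule out any finite ratio for deterministic, individually
rational mechanisms. Deng, Panigrahi and Zhang~\cite{DPZ} obtain a logarithmic
ratio for submodular valuations, with truthfulness for myopic buyers. Our buyers
may know the entire future.

The closest predecessor of our impossibility theorem is due to Babaioff,
Kleinberg and Slivkins~\cite{BKS13}. They show that ex post cyclic monotonicity
precludes nontrivial guarantees in bandit auctions where an advertiser owns
several ads and clicks are arbitrary. Here each buyer has one flow of a
homogeneous good, and the demand seen at one state constrains the demand at
every other state.

Several of our tools are standard. Pricing one random group from another is due
to Goldberg, Hartline and Wright~\cite{GHW}. Recursive sampling appears in
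Kleinberg's secretary auction~\cite{Kleinberg}, and successive refinement of
prices in Assadi and Singla~\cite{AS}. Prices that grow exponentially with load
come from~\cite{AAP,BGN}. The envelope arguments follow Rochet~\cite{Rochet} and
Milgrom and Segal~\cite{MS}.

\section{Model}

{\bf Time and value:} There are $n$ buyers and epochs $t=1,\dots,T$. Let
$x_{i,t}$ be the number of bytes sent for buyer $i$ through epoch $t$, with
$x_{i,0}=0$. Her utility is $v_i(x_{i,T})$ minus her payment. The private
\emph{valuation} $v_i$ is continuous, nondecreasing and concave on $[0,\infty)$,
with $v_i(0)=0$. She submits one bid $b_i$ from the same class of functions. Let
$q_i(p)\in[0,\infty]$ be the length of the interval on which the slope of $b_i$
exceeds $p\ge0$. Then $q_i$ is nonincreasing and right-continuous, tends to zero
as $p\to\infty$, and satisfies
\begin{equation}\label{eq:layercake}
b_i(x)=\int_0^\infty\min\{x,q_i(p)\}\,dp .
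\end{equation}

{\bf Routing:} The router has one divisible unit of airtime per epoch. A unit
carries $w_{i,t}>0$ bytes for buyer $i$. The model of~\cite{SPKH} is the case in
which all these rates are equal.

{\bf Demand:} If buyer $i$ has consumed $x$ bytes before epoch $t$, she can send
at most $d_i(t,x)\in[0,\infty)$ bytes during it. Her demand is zero outside her
session. A schedule is \emph{feasible} if, in every epoch,
\[
0\le x_{i,t}-x_{i,t-1}\le d_i(t,x_{i,t-1})\ \text{ for all }i,
\qquad
\sum_i\frac{x_{i,t}-x_{i,t-1}}{w_{i,t}}\le1 .
\]
The rates and demand functions are fixed independently of the bids and of the
mechanism's coins. Our guarantees hold for each such realization, and hence for
any stochastic model of them.

\begin{definition}
A demand $d$ is \emph{natural}~\cite{SPKH} if $x+\min\{c,d(t,x)\}$ is
nondecreasing in $x$ for all $t$ and $c\ge0$. It is \emph{satiable} if it is
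natural and $d(t,x)$ is nonincreasing in $x$.
\end{definition}

Equivalently, $d$ is natural when $x+d(t,x)$ is nondecreasing in $x$. It is
satiable when every $d(t,\cdot)$ belongs to the class $\F$ of nonnegative,
nonincreasing, $1$-Lipschitz functions. Three examples will be useful.

\emph{Time-varying demand:} $d(t,x)=g(t)$. Unsent data is lost. This is
satiable, and includes constant demand.

\emph{Buffered demand:} $d(t,x)=(\sum_{s\le t}g(s)-x)^+$ with $g\ge0$. Unsent data
waits. This is satiable.

\emph{Impatient demand:} $d(t,x)=1$ for $t\le\tau$, and
$d(t,x)=\mathbf 1[x\ge z]$ for $t>\tau$, where $z>0$. This is natural but not
satiable.

\smallskip
{\bf Information:} The router knows the bids and $n$. At the start of epoch $t$
it learns the rates $w_{i,t}$. An \emph{informed} router also learns the
functions $d_i(t,\cdot)$, while a \emph{blind} router learns only the numbers
$d_i(t,x_{i,t-1})$. We assume that allocations are measurable functions of the
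bids, observations and coins, and that expected payments are finite.

{\bf Objectives:} A mechanism is \emph{truthful in expectation} on a class of
demands if bidding $v_i$ maximizes buyer $i$'s expected utility, for all rates,
all demands in the class and all bids of the others. The expectation is over the
mechanism's coins. It is \emph{universally truthful} if this holds for every
outcome of the coins. Let $W=\sum_iv_i(x_{i,T})$, and let $\OPT$ be the maximum of
$W$ over feasible schedules. A mechanism is \emph{$C$-competitive} on a set of
instances if truthful bidding gives $\E[W]\ge\OPT/C$ on each of them.

\smallskip
{\bf Example 1.} \emph{Natural demand alone does not allow a good ratio. Let all
rates and per-byte values be $1$, and let everyone demand one byte in epoch $1$.
Afterwards, one uniformly random buyer has demand $\mathbf 1[x\ge1]$ and the others
have none. Then $\OPT=T$. An online scheduler gives a full byte to at most one
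buyer in epoch $1$, so its expected welfare is at most $1+(T-1)/n$.}

\section{Prioritization and Payments}

We begin with two simple schedulers, and then build the mechanism.

\subsection{Equal split}

The equal split reserves airtime $1/n$ for every buyer, sends as much of her
demand as fits, and charges nothing. It is blind and universally truthful.

\begin{lemma}\label{lem:equal}
The equal split is $n$-competitive on satiable demands.
\end{lemma}
\begin{proof}
Fix a buyer, and let $x^\circ_t$ be her consumption when she has all the airtime
and always sends as much as possible. By naturalness and induction, $x_t^\circ$
bounds her consumption in every feasible schedule. In epoch $t$ the equal split
sends
\[
\min\{w_t/n,\,d(t,x_{t-1})\}\ge\tfrac1n\min\{w_t,\,d(t,x^\circ_{t-1})\}
\]
bytes for her, since $d(t,\cdot)$ is nonincreasing. Hence
$x_T\ge x_T^\circ/n$, and concavity gives $v(x_T)\ge v(x_T^\circ)/n$.
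\end{proof}

\subsection{Strict priority}

The direct extension of strict priority serves the buyer with the highest
current marginal value. No payments make this rule truthful.

\smallskip
{\bf Example 2.} \emph{One byte can be sent in each of two epochs. A rival with
value $10$ wants the first byte, and a rival with value $1$ wants the second. A
buyer who can use both receives two bytes if her marginal values are $(11,2)$,
and one byte if they are $(9,8)$. Truthfulness for the first type requires two
bytes to cost at most $2$ more than one byte. Truthfulness for the second type
requires them to cost at least $8$ more.}

\subsection{Accounts}

An \emph{account} converts a sequence of offers into a quantity that is optimal
for the buyer in hindsight. Fix a buyer and omit her index. In each epoch the
account receives at most one \emph{offer} $(\kappa,\pi)$, consisting of $\kappa$
units of airtime at a price of $\pi\ge0$ per unit.

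The account records what the buyer would have consumed from these offers if her
value were $p$ per byte. For $p\ge0$, put $X_0(p)=0$ and
\[
X_t(p)=X_{t-1}(p)+
\begin{cases}
\min\{w_t\kappa,\ d(t,X_{t-1}(p))\}
  &\text{if there is an offer $(\kappa,\pi)$ with $\pi\le w_tp$,}\\
0&\text{otherwise.}
\end{cases}
\]
An informed router can maintain this function. For natural demand, induction
shows that $X_t$ is a nondecreasing, right-continuous step function with at most
$t+1$ pieces. The account's \emph{target} and \emph{surplus} are
\[
z_t=\max_{p\ge0}\min\{q(p),X_t(p)\},
\qquad
U_t=\int_0^\infty\min\{q(p),X_t(p)\}\,dp .
\]
The maximum is attained at the left endpoint of a piece. Both quantities are
nondecreasing in $t$, and~\eqref{eq:layercake} gives
\begin{equation}\label{eq:surplus}
U_t\le b(z_t).
\end{equation}
Finally, define the buyer's \emph{residual demand} for airtime, at price $\pi$ and
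past consumption $x$, by
\[
e_t(\pi,x)=\frac1{w_t}\min\bigl\{d(t,x),\ (q(\pi/w_t)-x)^+\bigr\}.
\]
It is nonincreasing and right-continuous in $\pi$, and tends to zero as
$\pi\to\infty$. For satiable demand it is also nonincreasing in $x$.

\begin{lemma}[tracking]\label{lem:track}
Suppose that demand is natural and the account receives the offer $(\kappa,\pi)$
in epoch $t$. Let $x\ge z_{t-1}$ and $\ell=(z_t-x)^+/w_t$.
\begin{enumerate}
\item[(a)] We have $\ell\le\min\{\kappa,e_t(\pi,x)\}$ and
$b(x+w_t\ell)-b(x)\ge\pi\ell$.
\item[(b)] If demand is satiable, then
$U_t-U_{t-1}\ge\int_\pi^\infty\min\{\kappa,e_t(\pi',x)\}\,d\pi'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $z_{t-1}\le x$, every $p$ with $q(p)>x$ satisfies $X_{t-1}(p)\le x$.

For (a), assume $z_t>x$, and let $p$ attain $z_t$. Then $q(p)>x$, so
$X_{t-1}(p)\le x<X_t(p)$. Thus $\pi\le w_tp$, and naturalness gives
\[
z_t\le X_t(p)\le x+\min\{w_t\kappa,d(t,x)\}.
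\]
Also $z_t\le q(p)\le q(\pi/w_t)$. These two bounds prove the first inequality. The
last bound says that the slope of $b$ exceeds $\pi/w_t$ below $z_t$, which proves
the second.

For (b), take $p\ge\pi/w_t$ with $q(p)>x$. The integrand in the surplus increases by
\[
\min\{q(p)-X_{t-1}(p),\ w_t\kappa,\ d(t,X_{t-1}(p))\}
\ge w_t\min\{\kappa,e_t(w_tp,x)\}.
\]
If $q(p)\le x$, the right side is zero. Integrate and substitute $\pi'=w_tp$.
\end{proof}

\subsection{The Nested-Pricing mechanism}

For $r\ge1$, set
\[
G_r=4^{2r-1},\qquad m_r=4r+7,\qquad
\kappa_r=\frac{3}{4^{r^2+r}\,(m_r+3)} .
\]
Let $L$ be the least positive integer with $4^{(L+1)^2}\ge n$.

Each buyer receives $L$ independent labels, the $r$th being uniform in
$\{1,\dots,G_r\}$. Order the buyers lexicographically by their labels, breaking
ties by index. The words ``precede'' and ``predecessor'' always refer to this
order. For a string $g$ of $r$ labels, the \emph{layer-$r$ group} $g$ is the
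possibly empty set of buyers whose labels begin with $g$. There are
$G_1\cdots G_r=4^{r^2}$ such groups. The \emph{elder siblings} of $g$ are the
groups obtained by lowering its last label.

Each buyer has a separate account in each layer $r=1,\dots,L+1$, with quantities
$X^r_{i,t}$, $z^r_{i,t}$ and $U^r_{i,t}$. Define
\[
x^r_{i,t}=\max_{r\le s\le L+1}z^s_{i,t},
\qquad
\ell^r_{i,t}=\frac{(z^r_{i,t}-x^r_{i,t-1})^+}{w_{i,t}} .
\]
Thus $x^r_{i,t}$ is the service that layers $r,\dots,L+1$ would deliver by
themselves. We call $\ell^r_{i,t}$ the buyer's \emph{load} in layer $r$. It is zero
if that account receives no offer.

\begin{definition}[\mech{}]
{\em In every epoch $t$:
\begin{enumerate}
\item Give every buyer the offer $(\kappa_{L+1},0)$ in layer $L+1$.
\item For $r=L,\dots,1$, process the layer-$r$ groups $g$ in lexicographic order.
  \begin{enumerate}
  \item Let $A_g$ be the members of $g$ who received an offer in layer $r+1$ in
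  this epoch. Compute the \emph{clearing price}
  \[
  P_g=\min\Bigl\{\pi\ge0:\ \sum_{i\in A_g}
        e_{i,t}\bigl(\pi,x^{r+1}_{i,t-1}\bigr)\le\kappa_r\Bigr\}.
  \]
  \item Let $\Pi_g$ be the largest clearing price of an elder sibling of $g$, or
  $0$ if there is none.
  \item Visit the buyers $i\in A_g$ in order. Let $s_i$ be the total layer-$r$
  load of the predecessors of $i$ in $g$. If $s_i\le(m_r+2)\kappa_r$, give $i$ the
  layer-$r$ offer
  \[
  \bigl(\kappa_r,\ \Pi_g\,2^{\,s_i/\kappa_r-m_r}\bigr).
  \]
  Otherwise $i$ is \emph{refused} in layer $r$ and gets no offer there.
  \end{enumerate}
\item Send enough data to bring each buyer to $x_{i,t}=x^1_{i,t}$.
\end{enumerate}
At the end, let $\bar X_i(p)=\max_rX^r_{i,T}(p)$, and charge buyer $i$
\[
\int_0^\infty\bigl(x_{i,T}-\bar X_i(p)\bigr)^+\,dp .
\]}
\end{definition}

A refusal lasts for one epoch. It removes the buyer from the remaining layers in
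that epoch, and also from their clearing prices.

\begin{lemma}[feasibility]\label{lem:feasible}
For natural demands, \mech{} produces a feasible schedule.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:track}(a), each layer-$r$ load is at most $\kappa_r$. A
layer-$r$ group therefore has total load at most $(m_r+3)\kappa_r$, and the whole
layer has load at most $3\cdot4^{-r}$. The latter bound also holds for $r=L+1$ by
the choice of $L$. So the loads in an epoch sum to less than $1$.

Suppose $x_{i,t}>x_{i,t-1}$, and choose $r$ with $x_{i,t}=z^r_{i,t}$. That account
received an offer. Lemma~\ref{lem:track}(a) with $x=x_{i,t-1}$ shows that the
increment is at most $d_i(t,x_{i,t-1})$. Since $x^r_{i,t-1}\le x_{i,t-1}$, it uses
at most $\ell^r_{i,t}$ airtime.
\end{proof}

\section{Buyer incentives}

Information in \mech{} flows only from earlier buyers to later ones.

\begin{lemma}[isolation]\label{lem:isolation}
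Fix $L$ and the labels. The offers to buyer $i$, in all layers and epochs, are
determined by her labels and by the labels, bids, rates and demands of her
predecessors. In particular, they do not change if she changes her bid or if a
later buyer is removed.
\end{lemma}
\begin{proof}
Use induction along the order of buyers. The accounts and loads of a predecessor
are determined by that buyer's offers, bid, rates and demand, and hence by the
stated data. For buyer $i$, use downward induction on the layer. The offer in
layer $L+1$ is fixed. The offer in layer $r$ depends only on whether she has an
offer in layer $r+1$, on the members of her group's elder siblings, and on her
predecessors in her group. All of these buyers precede her.
\end{proof}

\begin{theorem}\label{thm:truth}
For an informed router, \mech{} is universally truthful on natural demands.
Payments are nonnegative, and a truthful buyer always has nonnegative utility.
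\end{theorem}
\begin{proof}
Fix the labels and the other bids, and omit the index $i$. By
Lemma~\ref{lem:isolation}, the nondecreasing function $\bar X$ does not depend on
the buyer's bid. Her payment is finite because $x_T\le\bar X(p)$ for large $p$.
Let $q$ correspond to her true valuation. If some bid earns her $x$ bytes, her
utility is
\[
\int_0^\infty\bigl[\min\{x,q(p)\}-(x-\bar X(p))^+\bigr]\,dp .
\]
The integrand is at most $\min\{q(p),\bar X(p)\}$, with equality whenever $x$ lies
between $q(p)$ and $\bar X(p)$.

A truthful bid earns $x=\max_{p'}\min\{q(p'),\bar X(p')\}$. This is at least
$\min\{q(p),\bar X(p)\}$ for every $p$. It is also at most
$\max\{q(p),\bar X(p)\}$, because $q(p')\le q(p)$ for $p'\ge p$ and
$\bar X(p')\le\bar X(p)$ for $p'\le p$. So a truthful bid attains the nonnegative
upper bound at every $p$.
\end{proof}

By Rochet's theorem~\cite{Rochet}, a rule that has truthful payments is
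cyclically monotone. So \mech{} has the property asked for in~\cite{SPKH}, for
every natural demand realization and every choice of labels.

\section{Efficiency}

In this section demands are satiable and bids are truthful. We show that a buyer
has a constant chance of a first-layer offer in each epoch, and that the prices
in these offers are small compared with the welfare achieved.

\subsection{The chance of an offer}

\begin{lemma}\label{lem:survive}
For every buyer $i$ and epoch $t$, the probability that $i$ receives a layer-$1$
offer in epoch $t$ is at least $3/8$.
\end{lemma}
\begin{proof}
If she does not, she is refused in some layer $r\le L$. Consider a second run
with $i$ removed, keeping $L$ and the other labels. Write $P^-_g$ for its clearing
prices in epoch $t$. These are independent of the labels of $i$.

Suppose that $i$ is refused in layer $r$, in group $g$, so that
$s_i>(m_r+2)\kappa_r$. The buyers $j\in A_g$ with $s_j<m_r\kappa_r$ have total load
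less than $(m_r+1)\kappa_r$. The other predecessors of $i$ in $g$ who received
layer-$r$ offers therefore have total load greater than $\kappa_r$, and their
prices were at least $\Pi_g$. For each of them, Lemma~\ref{lem:track}(a) and the
monotonicity of residual demand give
\[
\ell^r_{j,t}\le e_{j,t}\bigl(\Pi_g,x^r_{j,t-1}\bigr)
\le e_{j,t}\bigl(\Pi_g,x^{r+1}_{j,t-1}\bigr).
\]
By Lemma~\ref{lem:isolation}, these buyers have the same offers and accounts in
the second run, and so do the members of the elder siblings of $g$. Hence
$P^-_g>\Pi_g$, and so $P^-_g>P^-_{g'}$ for every elder sibling $g'$.

The clearing price of a layer-$r$ group is computed from layers $r+1,\dots,L+1$.
In those layers, buyers interact only if they share their first $r$ labels. So
$P_g^-$ is a function of the set of members of $g$ and their labels after
position $r$, and this function is the same for all layer-$r$ groups. Permuting
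the possible values of the $r$th label preserves the distribution of labels. It
follows that, for any fixed first $r-1$ labels, the $G_r$ clearing prices are
exchangeable. The $k$th strictly exceeds all earlier ones with probability at
most $1/k$.

The $r$th label of $i$ is uniform and independent of these prices. Her
probability of being refused in some layer is therefore at most
\[
\sum_{r\ge1}\frac1{G_r}\sum_{k=1}^{G_r}\frac1k
\le\frac{25}{48}+\sum_{r\ge2}\frac{1+\ln G_r}{G_r}
\le\frac{25}{48}+\frac87\cdot\frac{1+\ln64}{64}<\frac58 .
\]
Here each term of the series is at most one eighth of the preceding term.
\end{proof}

\subsection{Bounding the prices}

Let $h_{r,t}$ be the highest price in a layer-$r$ offer in epoch $t$, or $0$ if
there is no offer. Put
\[
U^r_t=\sum_iU^r_{i,t},\qquad V^r_t=\sum_iv_i(x^r_{i,t}),\qquad
Y_r=\kappa_r\sum_th_{r,t}+U^r_T .
\]
By~\eqref{eq:surplus}, we have $U^r_T\le V^r_T\le W$ in every layer.

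\begin{lemma}[contraction]\label{lem:contract}
For every choice of labels, $Y_r\le2W+Y_{r+1}/6$ for all $r\le L$. Consequently
$Y_1\le12W/5$.
\end{lemma}
\begin{proof}
Fix an epoch $t$ and a layer-$r$ group $g$. Every buyer in $A_g$ has a layer-$(r+1)$
offer at price at most $h_{r+1,t}$. For $\pi<P_g$, their residual demands in the
definition of $P_g$ sum to more than $\kappa_r\ge\kappa_{r+1}$. By
Lemma~\ref{lem:track}(b),
\[
U^{r+1}_t-U^{r+1}_{t-1}
\ge\int_{h_{r+1,t}}^\infty\sum_{i\in A_g}
   \min\bigl\{\kappa_{r+1},e_{i,t}(\pi,x^{r+1}_{i,t-1})\bigr\}\,d\pi
\ge\kappa_{r+1}(P_g-h_{r+1,t}).
\]
This holds for all groups in the layer, so each of them satisfies
\begin{equation}\label{eq:Pi}
\Pi_g\le h_{r+1,t}+\frac{U^{r+1}_t-U^{r+1}_{t-1}}{\kappa_{r+1}} .
\end{equation}

Within $g$, the first price is $2^{-m_r}\Pi_g$. A buyer with price $\pi$ and load
$\ell\le\kappa_r$ raises the price by
$\pi(2^{\ell/\kappa_r}-1)\le\pi\ell/\kappa_r$. By Lemma~\ref{lem:track}(a), she
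contributes at least $\pi\ell$ to $V^r_t-V^r_{t-1}$. Therefore
\[
\kappa_rh_{r,t}\le\kappa_r2^{-m_r}\max_g\Pi_g+V^r_t-V^r_{t-1}.
\]
Substitute~\eqref{eq:Pi}, sum over $t$, and add $U^r_T$. This gives
\[
Y_r\le2W+\frac{\kappa_r2^{-m_r}}{\kappa_{r+1}}\,Y_{r+1},
\qquad\text{where}\qquad
\frac{\kappa_r2^{-m_r}}{\kappa_{r+1}}=\frac18\cdot\frac{4r+14}{4r+10}<\frac16 .
\]
Prices in layer $L+1$ are zero, so $Y_{L+1}\le W$. Downward induction gives
$Y_r\le12W/5$ for all $r$.
\end{proof}

\subsection{Comparison with the optimum}

Fix an optimal schedule $x^*$. Write its airtime and value increments as
\[
a^*_{i,t}=\frac{x^*_{i,t}-x^*_{i,t-1}}{w_{i,t}},\qquad
o_{i,t}=v_i(x^*_{i,t})-v_i(x^*_{i,t-1}).
\]
These do not depend on the labels, and $\sum_{i,t}o_{i,t}=\OPT$.

\begin{lemma}\label{lem:residual}
For any feasible schedule $x$ with welfare $W$, and any set $I$ of pairs $(i,t)$,
\[
\sum_{(i,t)\in I}o_{i,t}\le W+\sum_{(i,t)\in I}\int_0^\infty
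\min\{a^*_{i,t},\,e_{i,t}(\pi,x_{i,T})\}\,d\pi .
\]
\end{lemma}
\begin{proof}
Fix a buyer, omit her index, and write $x=x_T$. Split each interval
$[x^*_{t-1},x^*_t]$ at $x$. The parts below $x$ have total value at most $v(x)$.

Let $\delta\le w_ta_t^*$ be the length of the part above $x$ in epoch $t$. If
$x^*_{t-1}\ge x$, then $\delta\le d(t,x^*_{t-1})\le d(t,x)$. If $x^*_{t-1}<x$,
naturalness gives $x^*_t\le x+d(t,x)$, so again $\delta\le d(t,x)$. By concavity
and~\eqref{eq:layercake}, this part has value at most
\[
v(x+\delta)-v(x)=\int_0^\infty\min\{\delta,(q(p)-x)^+\}\,dp
\le\int_0^\infty\min\{a_t^*,e_t(\pi,x)\}\,d\pi .
\]
Summing proves the lemma.
\end{proof}

\begin{theorem}\label{thm:welfare}
For an informed router, concave valuations, satiable demands and arbitrary
rates, \mech{} is $500$-competitive.
\end{theorem}
\begin{proof}
Let $I$ be the set of pairs $(i,t)$ for which $i$ receives a layer-$1$ offer in
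epoch $t$. For such a pair, split the integral in Lemma~\ref{lem:residual} at
$h_{1,t}$. The lower part is at most $a^*_{i,t}h_{1,t}$. For the upper part, note
that $\min\{a^*_{i,t},e\}\le\min\{\kappa_1,e\}/\kappa_1$ for all $e\ge0$.
Lemma~\ref{lem:track}(b) with $x=x_{i,T}$ then bounds it by
$(U^1_{i,t}-U^1_{i,t-1})/\kappa_1$.

Since $\sum_ia^*_{i,t}\le1$ and $\kappa_1=3/224$, Lemma~\ref{lem:contract} gives
\[
\sum_{(i,t)\in I}o_{i,t}\le W+\frac{Y_1}{\kappa_1}
\le\Bigl(1+\frac{12}5\cdot\frac{224}3\Bigr)W\le181\,W .
\]
By Lemma~\ref{lem:survive}, the left side has expectation at least
$\frac38\OPT$. Finally, $\frac83\cdot181<500$.
\end{proof}

Fractional online matching with concave returns is the special case in which
epoch $t$ is an item, and $d_i(t,x)$ equals $w_{i,t}$ for its neighbors and $0$ for
the other buyers.

Lemma~\ref{lem:residual} also gives the comparison with linear values made in the
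introduction. With unit rates and per-byte values $\nu_i$, its integral equals
$\nu_i\min\{a^*_{i,t},d_i(t,x_{i,T})\}$. These quantities of data could all have been
sent in epoch $t$, and strict priority maximizes the value sent in each epoch.
So strict priority is $2$-competitive. Resampling lowers each bid with
probability $\mu$ and otherwise leaves it alone, so the mechanism of~\cite{SPKH},
with no reserve price, is $2/(1-\mu)$-competitive on satiable demands.

\section{Blind routers}

We now keep the same valuations and demands, and remove the counterfactual
information.

\begin{theorem}\label{thm:blind}
Consider a blind mechanism for $n$ buyers with concave valuations, unit rates and
arbitrary horizons, which is truthful in expectation on satiable demands.
Suppose that it is $C$-competitive on the instances in which all buyers demand
one byte per epoch up to a common epoch, and nothing afterwards. Then $C\ge n$.
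\end{theorem}

Lemma~\ref{lem:equal} shows that this is tight. The theorem assumes neither
individual rationality nor nonnegative payments. It holds even if the router
knows the horizon $T$, and even if payments may depend on the full demand
functions.

\subsection{An identity for impatient buyers}

Fix a buyer, and fix the bids and satiable demands of the others. Every sequence
of observations arises from some time-varying demand. A blind allocation rule can
therefore be run on any measurable demand $d$ for this buyer, whether or not it is
satiable. Let $y(v,d)$ be her random final consumption when she bids $v$.

If $d$ is satiable, let $u(v)$ be her expected utility when her valuation and bid
are $v$. Truthfulness says that
\begin{equation}\label{eq:IC}
u(v')-u(v)\ge\E\bigl[(v'-v)(y(v,d))\bigr]\qquad\text{for all }v,v'.
\end{equation}
Given valuations $v^0,\dots,v^J$ with $v^J=v^0$, define their \emph{circulation}
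\[
\Circ(d)=\sum_{j=0}^{J-1}\int_0^1
\E\Bigl[(v^{j+1}-v^j)\bigl(y((1-s)v^j+sv^{j+1},d)\bigr)\Bigr]\,ds .
\]
For satiable $d$, inequality~\eqref{eq:IC} shows that the $j$th integrand is a
bounded subgradient of $u$ along the $j$th segment. Its integral is
$u(v^{j+1})-u(v^j)$, and so $\Circ(d)=0$.

\begin{lemma}[extension]\label{lem:extend}
The circulation also vanishes for every impatient demand.
\end{lemma}
\begin{proof}
Fix $z>0$ and let $f_z(x)=\mathbf 1[x\ge z]$. We prove that $\Circ(d)=0$ whenever
every $d(t,\cdot)$ lies in $\F\cup\{f_z\}$, by induction on the number of epochs that
use $f_z$. The base case is the satiable case. For the step, choose an epoch $t$
that uses $f_z$, and let $\Gamma(f)$ be the circulation when $d(t,\cdot)$ is replaced
by $f$. By induction, $\Gamma(f)=0$ for all $f\in\F$.

Let $\omega$ consist of $j$, $s$ and the coins, and let $\lambda$ be the finite
measure on these triples used in the circulation. The consumption $\xi(\omega)$
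before epoch $t$ does not depend on $f$. Since the router is blind, the rest of the
run depends on $f$ only through $f(\xi(\omega))$. Thus
\[
\Gamma(f)=\int\gamma\bigl(\omega,f(\xi(\omega))\bigr)\,d\lambda
\]
for a measurable function $\gamma$. Consumption never exceeds $T$, so
$|\gamma|\le M$ for some $M$. For $a\ge0$, define
\[
B(a)=\int_{\xi\ge z}\gamma(\omega,a)\,d\lambda .
\]
Then $\Gamma(f_z)=\Gamma(0)+B(1)-B(0)$. It suffices to prove $B(1)=B(0)$.

For $h>0$, both the constant function $a+h$ and the function
$x\mapsto a+\min\{h,(z-x)^+\}$ belong to $\F$. Subtracting their circulations gives
\begin{equation}\label{eq:B}
B(a+h)-B(a)=\int_{z-h<\xi<z}
\bigl[\gamma(\omega,a+z-\xi)-\gamma(\omega,a+h)\bigr]\,d\lambda .
\end{equation}
Let $\eta(h)=\lambda\{z-h<\xi<z\}$, which tends to zero as $h\downarrow0$. The right
side of~\eqref{eq:B} has absolute value at most $2M\eta(h)$, so $B$ is continuous.

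Now integrate~\eqref{eq:B} over $a\in[0,1]$. For each $\omega$, the two terms in
brackets integrate the same bounded function over unit intervals that are
shifted by at most $h$. Their difference is at most $2Mh$ in absolute value. Hence
\[
\Bigl|\int_1^{1+h}B(a)\,da-\int_0^hB(a)\,da\Bigr|\le2Mh\,\eta(h).
\]
Dividing by $h$ and letting $h\downarrow0$ gives $B(1)=B(0)$.
\end{proof}

\subsection{Valuations with many scales}

Fix an integer $K\ge2$. Set $S_1=0$ and $c_1=K^{-2}$. For $k=1,\dots,K$, choose a
positive integer $D_k$ with
\begin{equation}\label{eq:scale}
c_kD_k\ge KS_k,
\end{equation}
and set $T_k=S_k+D_k$, $S_{k+1}=T_k+1$ and $c_{k+1}=c_k/(2K^2)$. The horizon is
$T=S_{K+1}$. On the axis of bytes, call $(S_k,T_k]$ \emph{block $k$} and
$(T_k,S_{k+1}]$ \emph{gate $k$}. We use valuations whose slope is nonincreasing with
values in $[c_k,K^2c_k]$ on block $k$, is a constant in $[c_k/2,c_k]$ on gate $k$, and
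is zero beyond $T$. All of them are concave, with slope at most $1$.

Let $\bar v$ have slope $2c_k$ on block $k$ and $c_k$ on gate $k$, for every $k$.
Suppose that all buyers bid $\bar v$ and always demand one byte. Feasibility gives
\begin{equation}\label{eq:share}
\sum_i(x_{i,T_k}-S_k)^+\le D_k .
\end{equation}
So some buyer $i$ satisfies $\sum_k\E[(x_{i,T_k}-S_k)^+]/D_k\le K/n$. Fix this buyer,
and let the others bid $\bar v$ from now on. Write $x_t(v)$ for her consumption when
she bids $v$ and everyone always demands one byte. Put
\begin{equation}\label{eq:sigma}
\sigma_k(v)=\frac{\E[(x_{T_k}(v)-S_k)^+]}{D_k}\in[0,1],
\qquad\text{so that}\qquad
\sum_{k=1}^K\sigma_k(\bar v)\le\frac Kn .
\end{equation}
Changing demands after epoch $T_k$ does not change $x_{T_k}(v)$.

Define a random valuation $v$ as follows. Independently for each $k$, draw $z_k$
uniformly from $(S_k,T_k)$ and, independently, $\theta_k$ uniformly from $[c_k/2,c_k]$.
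The slope of $v$ is $K^2c_k$ on $(S_k,z_k]$, is $c_k$ on $(z_k,T_k]$, and is $\theta_k$ on
gate $k$. Let $v_k[s]$ be obtained from $v$ by setting the slope to $s$ on all of block
$k$ and keeping the other slopes. It does not depend on $z_k$. Define
\[
\alpha_k=\Pr[x_{T_k}(v)\ge z_k],\qquad
\beta_k=\Pr[x_{T_k}(v_k[c_k])\ge z_k],
\]
where the probabilities are over $v$ and the coins. The difference
$\alpha_k-\beta_k$ measures the router's response to a high bid in block $k$.

\begin{lemma}[response]\label{lem:respond}
For every $k$, we have $\alpha_k-\beta_k\ge1/C-\sigma_k(\bar v)-(n+5)/K$.
\end{lemma}
\begin{proof}
Condition on all parameters of $v$ other than $z_k$. Drop the index $k$ from
$c,D,S,\sigma$ and $v_k[\cdot]$, and write $v_z$ for the valuation with $z_k=z$.
Consider the instance in which everyone demands one byte through epoch $T_k$ and
nothing afterwards. The buyer's final consumption is then $x_{T_k}$. Let $u$ be her
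truthful utility in this instance.

On $[0,T_k]$, the function $\bar v-v[c]$ differs from $c(x-S)^+$ by at most $S$. Adding
the two inequalities~\eqref{eq:IC} between $\bar v$ and $v[c]$ gives
$cD\sigma(v[c])\le cD\sigma(\bar v)+2S$. By~\eqref{eq:scale},
\[
\frac1D\int_S^{T_k}\Pr[x_{T_k}(v[c])\ge z]\,dz=\sigma(v[c])\le\sigma(\bar v)+\frac2K .
\]
Removing the conditioning gives $\beta_k\le\sigma(\bar v)+2/K$.

Next let her valuation be $v[Kc]$, and let the others have valuation $\bar v$. Then
$\OPT\ge KcD$. The first $S$ bytes of each buyer are worth at most $S$.
By~\eqref{eq:share}, which holds for any feasible schedule, the remaining bytes of
the other buyers are worth at most $2cD$. The competitive guarantee gives
\[
KcD\,\sigma(v[Kc])+nS+2cD\ge\frac{KcD}C,
\qquad\text{and hence}\qquad
\sigma(v[Kc])\ge\frac1C-\frac{n+2}K .
\]
Applying~\eqref{eq:IC} from $v[c]$ to $v[Kc]$, and from $v[Kc]$ to $v[K^2c]$, gives
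\begin{equation}\label{eq:ulow}
u(v[K^2c])-u(v[c])\ge(K^2-K)\,cD\,\sigma(v[Kc]).
\end{equation}

We can also move from $v[c]$ to $v[K^2c]$ by increasing $z$ from $S$ to $T_k$. For
$z'<z$, inequality~\eqref{eq:IC} gives
\[
0\le u(v_z)-u(v_{z'})\le(K^2-1)\,c\,(z-z')\Pr[x_{T_k}(v_z)>z'].
\]
So $z\mapsto u(v_z)$ is Lipschitz. Letting $z'\uparrow z$ bounds its derivative
wherever it exists, and integration gives
\[
u(v[K^2c])-u(v[c])\le(K^2-1)\,c\int_S^{T_k}\Pr[x_{T_k}(v_z)\ge z]\,dz .
\]
Together with~\eqref{eq:ulow}, this shows that
\[
\frac1D\int_S^{T_k}\Pr[x_{T_k}(v_z)\ge z]\,dz
\ge\frac K{K+1}\,\sigma(v[Kc])\ge\frac1C-\frac{n+3}K .
\]
Removing the conditioning gives the same lower bound on $\alpha_k$.
\end{proof}

The next lemma shows that the response comes at the cost of stopping the buyer
before she passes the gate. It is the step that uses blindness.

\begin{lemma}[stopping]\label{lem:stop}
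For every $k$, we have $\Pr[S_k<x_T(v)<S_{k+1}]\ge\alpha_k-\beta_k$.
\end{lemma}
\begin{proof}
Condition on all parameters other than $\theta_k$, and write $z=z_k$. Let $v^+_\theta$
and $v^-_\theta$ denote $v$ and $v_k[c_k]$ when $\theta_k=\theta$. Consider the rectangle
\[
v^-_{c_k/2}\ \to\ v^+_{c_k/2}\ \to\ v^+_{c_k}\ \to\ v^-_{c_k}\ \to\ v^-_{c_k/2}.
\]
Its first and third edges have directions $\pm\varphi$, where
$\varphi=v^+_\theta-v^-_\theta$ is constant on $[z,\infty)$. The other two have
directions $\pm(c_k/2)\psi$, where $\psi(x)=\min\{1,(x-T_k)^+\}$.

Let the other buyers always demand one byte. We compare two demands for our buyer,
both equal to $1$ through epoch $T_k$. Afterwards, $d^0$ is zero and $d^z$ is
$\mathbf 1[x\ge z]$. For any bid $b$ and any coins,
\[
y(b,d^0)=x_{T_k}(b),\qquad
y(b,d^z)=\begin{cases}
x_T(b)&\text{if }x_{T_k}(b)\ge z,\\
x_{T_k}(b)&\text{otherwise.}
\end{cases}
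\]
Indeed, if $x_{T_k}(b)\ge z$, the blind router observes demand $1$ in every epoch.

Both circulations vanish, since $d^0$ is satiable and $d^z$ is covered by
Lemma~\ref{lem:extend}. Under $d^0$ the $\psi$-edges contribute zero, because
$x_{T_k}\le T_k$. So the two $\varphi$-edges cancel. They also cancel under $d^z$,
because $\varphi(y(b,d^z))=\varphi(y(b,d^0))$. Hence the $\psi$-edges cancel under $d^z$.
With $\theta$ uniform on $[c_k/2,c_k]$, this says that
\[
\E\bigl[\psi(x_T(v^+_\theta))\,\mathbf 1[x_{T_k}(v^+_\theta)\ge z]\bigr]
=\E\bigl[\psi(x_T(v^-_\theta))\,\mathbf 1[x_{T_k}(v^-_\theta)\ge z]\bigr].
\]
Use $\mathbf 1[x\ge S_{k+1}]\le\psi(x)\le1$ and remove the conditioning to obtain
\[
\Pr[x_{T_k}(v)\ge z_k\text{ and }x_T(v)\ge S_{k+1}]\le\beta_k .
\]
Thus, with probability at least $\alpha_k-\beta_k$, we have
$S_k<z_k\le x_{T_k}(v)\le x_T(v)<S_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
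The $K$ events in Lemma~\ref{lem:stop} are disjoint. By Lemma~\ref{lem:respond}
and~\eqref{eq:sigma},
\[
1\ge\sum_{k=1}^K(\alpha_k-\beta_k)\ge\frac KC-\frac Kn-(n+5).
\]
So $1/C\le1/n+(n+6)/K$. Letting $K\to\infty$ gives $C\ge n$.
\end{proof}

\section{System implementation issues}

In \mech{}, a buyer whose demand has so far been zero has zero targets, loads and
residual demand, whatever her bid. Her bid is therefore needed only when she
arrives, and an upper bound on $n$ suffices. Her accounts stop changing when she
departs, so she can be charged then. Each buyer has $O(1+\sqrt{\log n})$ accounts,
each holding a step function with at most $t+1$ pieces. Empty groups have
clearing price zero and need not be stored. For piecewise linear bids, clearing
prices can be found by sorting the slopes multiplied by the rates.

The router can sometimes infer the demand function from what it sees. If a flow
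is known to be time-varying, the observed demand is the entire function. If it is
known to be buffered, the observed backlog plus past consumption equals the total
data generated, which again determines the function. So
Theorems~\ref{thm:truth} and~\ref{thm:welfare} apply to any mixture of these two
kinds of flow, provided that the router knows the kind of each flow and sees its
full current demand. Theorem~\ref{thm:blind} shows that knowing only that flows
are satiable is not enough.

\section{Conclusion}

For concave valuations and satiable demand, a truthful router that sees current
demand functions can obtain a constant fraction of the optimal welfare. A
truthful router that sees only realized demand can guarantee no more than an
equal split does. Linear valuations hide this distinction, because for them the
missing information is needed only for payments, where resampling can replace it.

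Several questions remain. We do not know the best constant for an informed
router, or whether a deterministic mechanism can achieve a constant. Our lower
bound requires truthfulness for every satiable demand realization, and says
nothing about a blind router that knows a prior over demands. It would also be
useful to extend the mechanism to routes through several congested links, and to
sellers who may deviate from it.

\end{document}
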